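# The Complexity of Entropy-Based Pricing for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep and Koutris showed that several measures of information give arbitrage-free prices for queries. We ask for which queries these prices can be computed. We answer this question, in data complexity, for a single self-join-free conjunctive query, when the possible databases are all subsets of a given database and are equally likely. The coverage, Shannon, guessing and Tsallis prices (of integer order at least two) have the same boundary. For q-hierarchical queries they can be computed to $m$ bits in time polynomial in $m$ and the size of the database, and for all other queries this task is #P-hard. The min-entropy price has a different boundary. It is computable in polynomial time if the query has head domination and the maximal sets of free variables of its atoms are hierarchical, and it is #P-hard otherwise.

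## 1 Introduction

A seller who prices queries needs a pricing function that is free of arbitrage and that can be evaluated. Deep and Koutris [9] characterized the functions with the first property. Their main examples charge for the number of databases that an answer rules out, or for the expected drop in the Shannon, Tsallis, guessing or min-entropy of the database.

Much less is known about evaluation. For the case where the possible databases are the subsets of a known database, [9] observes that counting the databases with a given answer is #P-hard for some conjunctive queries and easy for others. It also points to a second obstacle. An entropy is a sum over exponentially many answers, so it might be intractable even when each term is easy. A sampling estimator is proposed for that situation.

In this paper we ask *which queries have a computable price, and whether this depends on the measure of information*. The dichotomies for probabilistic databases [1, 8] concern a single Boolean event, whereas a price depends on the joint distribution of all output tuples. For example, the semijoin $Q(x)=S(x,y),T(y)$ is safe: the probability of each output tuple is a simple product. We will see that its Shannon price is #P-hard.

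**Our Contribution.** We prove two dichotomies for single self-join-free conjunctive queries, in the subset model of [9] with the uniform prior. Table 1 gives examples.

First, the coverage, Shannon, guessing and integer-order Tsallis prices are tractable for q-hierarchical queries and #P-hard for all others (Theorem 3.1). The second obstacle therefore does not arise for these queries. Unless #P is tractable, whenever the terms of the entropy are easy to compute, so is their sum.

Second, the min-entropy price is tractable for a strictly larger class, which contains every Boolean query, and is #P-hard outside it (Theorem 5.2).

The main technical work is the lower bound for Shannon entropy (Section 4). The reductions may use no tuple probability other than $1/2$, and they must extract a count from a sum of exponentially many logarithms. In one case we make the answer reveal a hidden vector, except for rare ambiguities that correspond to perfect matchings. In the other we show that an entropy oracle can condition on an exponentially unlikely event, and we use this to build a global switch out of independent tuples. These lower bounds concern computation to polynomially many bits. They do not exclude coarser approximations.

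| Query | Coverage, Shannon, guessing, Tsallis | Min-entropy |
|---|---|---|
| $Q(y)=S(x,y),T(y)$ | polynomial | polynomial |
| $Q(x)=S(x,y),T(y)$ | #P-hard | polynomial |
| $Q(x,y)=U(x),S(x,y),T(y)$ | #P-hard | polynomial |
| $Q(x,z)=S(x,y),T(y,z)$ | #P-hard | #P-hard |
| $Q(x,y,z)=S(x,y),T(y,z),U(z,x)$ | #P-hard | #P-hard |

*Table 1: The data complexity of pricing five queries.*

**Organization.** Section 2 defines the problems and lists the results we use. Section 3 proves the first dichotomy, apart from two cases of Shannon entropy that occupy Section 4. Section 5 treats min-entropy. Section 6 discusses related work, and Section 7 concludes.

## 2 Notation and Framework

### 2.1 Preliminaries

Throughout, a *query* $Q$ is a conjunctive query in which no relation symbol occurs twice, evaluated under set semantics. Its head variables are *free* and the others are *bound*. A Boolean query returns $\emptyset$ or $\{()\}$. We write $at(x)$ for the set of atoms that contain the variable $x$.

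**Definition 2.1** ([3, 8]). A query is *hierarchical* if, for all variables $x,y$, the sets $at(x)$ and $at(y)$ are nested or disjoint. It is *q-hierarchical* if, in addition, $y$ is free whenever $x$ is free and $at(x)\subsetneq at(y)$.

Only the first query of Table 1 is q-hierarchical. Logarithms are in base 2, and $h$ is the binary entropy function.

### 2.2 The Pricing Problems

The query is fixed and the input is a database $D_0$. The set of possible databases is $\mathcal I=\{D\mid D\subseteq D_0\}$, and $n=|\mathcal I|$. Let $X$ be uniform on $\mathcal I$, so that each tuple is present independently with probability $1/2$. Let $P(E)=\Pr[Q(X)=E]$, and let $\mathcal P_Q$ be the partition of $\mathcal I$ by answers. For a fixed integer $q\ge2$, the *collision probability* is $C_q=\sum_E P(E)^q$.

We study the following pricing functions from [9]:

- **Coverage:** $p^C(Q,E)=n(1-P(E))$, the size of the conflict set. Here $E$ is part of the input.
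- **Shannon entropy:** $p^H(Q)=H(Q(X))$.
- **Tsallis entropy:** $p^T(Q)=(1-C_q)/(q-1)$.
- **Guessing entropy:** $p^G(Q)=\frac n2(1-C_2)$.
- **Min-entropy:** $p^M(Q)=\log|\mathcal P_Q|$.

To *compute* a real number means to approximate it within $2^{-m}$, where $m$ is given in unary. For all the prices but $p^H$, this is equivalent to finding the exact value of $P(E)$, $C_q$ or $|\mathcal P_Q|$. Hardness refers to polynomial-time Turing reductions. Constants in asymptotic notation may depend on $Q$ and $q$.

### 2.3 Known Results

**Hard problems.** It is #P-hard to count the perfect matchings of a 3-regular bipartite graph [7], and to count the edge covers of a bipartite graph ([14]; see also [2, Theorem 3.2]).

Call a non-negative rational matrix *hard* if it has a nonsingular $2\times2$ submatrix with at least three positive entries. The next statement is a special case of the dichotomy of Bulatov and Grohe [4], in the version with vertex weights and simple graphs [12].

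**Theorem 2.2.** Fix a symmetric hard matrix $M$ and positive rational weights $w_i$ on its indices. It is #P-hard to compute, for a simple graph $\Gamma$, the partition function
$$\sum_{f}\ \prod_{v\in V(\Gamma)}w_{f(v)}\prod_{uv\in E(\Gamma)}M(f(u),f(v)),$$
where $f$ ranges over all assignments of indices to vertices.

The theorem has a *bipartite form*, in which $M$ need not be symmetric, left vertices are assigned weighted rows, and right vertices are assigned weighted columns. To obtain it, apply the theorem to $\left(\begin{smallmatrix}0&M\\M^{\mathsf T}&0\end{smallmatrix}\right)$. On a connected graph, that partition function is either zero or the sum of two values of the bipartite form.

**Entropy estimates.** Let $\delta\le1/2$, and consider random variables with values in a set of size at most $2^d$. If such a variable can be guessed from $Y$ with error probability at most $\delta$, its entropy given $Y$ is at most $\delta d+h(\delta)$. This is *Fano's inequality* [6]. Applying it to a coupling gives *continuity*: two such variables at total variation distance at most $\delta$ have entropies within $\delta d+h(\delta)$ of each other.

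## 3 The Coverage, Shannon, Tsallis and Guessing Prices

**Theorem 3.1.** Let $Q$ be a self-join-free conjunctive query and $q\ge2$ an integer. In the model of Section 2.2:

1. If $Q$ is q-hierarchical, then $p^C$, $p^H$, $p^T$ and $p^G$ are computable in polynomial time.
2. Otherwise, each of the four is #P-hard.

We prove the theorem through a sequence of lemmas, beginning with the algorithm.

### 3.1 The Tractable Queries

**Lemma 3.2.** If $Q$ is q-hierarchical, then $P(E)$, $C_q$, $|\mathcal P_Q|$ and $H=H(Q(X))$ are computable in polynomial time.

*Proof.* We use induction on the number of atoms plus variables. Write $z=P(\emptyset)$. If $Q$ is Boolean, then $z$ is computable in polynomial time because $Q$ is hierarchical [8], and $z$ determines the other quantities.

Suppose the atoms split into two subqueries $Q_1,Q_2$ with no common variable. Their answers are independent, and the non-empty answers of $Q$ are the products $E_1\times E_2$ of non-empty answers. Such a product has probability $P_1(E_1)P_2(E_2)$. Put $H^+=H+z\log z$, the contribution of the non-empty answers to $H$. Then
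$$1-z=(1-z_1)(1-z_2),\qquad C_q-z^q=(C_{q,1}-z_1^q)(C_{q,2}-z_2^q),$$
$$|\mathcal P_Q|-1=(|\mathcal P_{Q_1}|-1)(|\mathcal P_{Q_2}|-1),\qquad H^+=(1-z_2)H_1^++(1-z_1)H_2^+ .$$

Otherwise $Q$ is connected and has a free variable. Choose a free $x$ with $at(x)$ maximal. Then $x$ occurs in every atom. Indeed, if it did not, connectivity would give a variable $y$ occurring both inside and outside $at(x)$. Then $at(x)\subsetneq at(y)$ and $y$ would be free.

For each constant $a$ of $D_0$, substituting $a$ for $x$ gives a q-hierarchical query $Q_a$. These queries depend on disjoint sets of tuples, and $Q(X)$ is equivalent to the list of their answers. Hence $P(E)$, $C_q$ and $|\mathcal P_Q|$ are products over $a$, and $H$ is a sum over $a$.

The recursion has constant depth. It yields rationals of polynomial length, and it expresses $H$ as a rational combination of polynomially many logarithms of such rationals. ∎

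**Example 3.3.** For $Q(y)=S(x,y),T(y)$, let $d_b$ be the number of tuples $S(\cdot,b)$ in $D_0$. The recursion gives $p^H(Q)=\sum_{T(b)\in D_0}h\big((1-2^{-d_b})/2\big)$.

### 3.2 From Queries to Random Graphs

For the rest of Sections 3 and 4, $Q$ is not q-hierarchical. For variables $x,y$, let $r,s,t,u$ count the atoms that contain only $x$, both variables, only $y$, and neither. By Definition 2.1, we can fix $x,y$ with $s,t\ge1$ and of one of three types:

- **Type 0:** both are bound, and $r\ge1$.
- **Type 1:** $x$ is free and $y$ is bound.
- **Type 2:** both are free, and $r\ge1$.

Put $\rho=2^{-r}$, $\sigma=2^{-s}$, $\tau=2^{-t}$, $\gamma=2^{-u}$, $\theta=1-\sigma$ and $\varepsilon=\rho\sigma\tau\le1/4$.

Given a bipartite graph $G=(L,R,F)$, we build a database $D_G$ in the manner of [1]. In each atom, replace all variables other than $x,y$ by one fixed constant. Then instantiate the atom for every $x\in L$, every $(x,y)\in F$, every $y\in R$, or just once, according to which of $x,y$ it contains.

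A vertex or edge is *active* if all tuples created for it lie in $X$. Left vertices, edges and right vertices are active independently, with probabilities $\rho$, $\sigma$ and $\tau$. An edge is *live* if it and both its endpoints are active. Define $Y(G)$ to be

- in type 0, the bit that says whether some edge is live;
- in type 1, the set of left endpoints of live edges;
- in type 2, the set of live edges.

The *gate* is open if the remaining $u$ tuples are present, which happens independently with probability $\gamma$. If the gate is open, $Q(X)$ is $Y(G)$ up to renaming. If it is closed, $Q(X)=\emptyset$. Let $z(G)$ be the probability that no edge is live.

**Lemma 3.4** ([1]). If $r\ge1$, then computing $z(G)$ is #P-hard.

This also follows from the bipartite form of Theorem 2.2, with the matrix $\left(\begin{smallmatrix}1&1\\1&\theta\end{smallmatrix}\right)$. Next we remove the gate.

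**Lemma 3.5.** In types 1 and 2, computing $H(Y(G))$ reduces to computing $p^H(Q)$. Computing the collision probability $C_q(Y(G))$ reduces to computing that of $Q$.

*Proof.* Add $k$ disjoint edges to $G$, each of which is live with probability $\varepsilon$. On the resulting database,
$$H(Q(X))=h(\gamma)+\gamma\big(H(Y(G))+k\,h(\varepsilon)\big)-H(\text{gate}\mid Q(X)).$$
Guessing that the gate is open exactly when $Q(X)\neq\emptyset$ fails with probability at most $(1-\varepsilon)^k$. So the last term is $2^{-\Omega(k)}$, which proves the first claim.

Let $c=\varepsilon^q+(1-\varepsilon)^q$ and $z_k=z(G)(1-\varepsilon)^k$. The collision probability of $Q$ is
$$\gamma^q\big(C_q(Y(G))\,c^k-z_k^q\big)+(1-\gamma+\gamma z_k)^q=\gamma^qC_q(Y(G))\,c^k+\sum_{j=0}^{q-1}a_j(1-\varepsilon)^{jk},$$
where the $a_j$ do not depend on $k$. Since $c<(1-\varepsilon)^{q-1}$, the values for $k=0,\dots,q$ form a nonsingular Vandermonde system. Solving it gives $C_q(Y(G))$. ∎

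### 3.3 Coverage and Collisions

In type 1, a left vertex with $k$ active neighbors belongs to $Y(G)$ with probability
$$g(k)=\rho(1-\theta^k).$$
These events are independent given the set of active right vertices. The *incidence graph* of a graph $\Gamma$ has the edges of $\Gamma$ on the left and its vertices on the right.

**Lemma 3.6.** The price $p^C$ is #P-hard in all three types.

*Proof.* In types 0 and 2 we have $P(\emptyset)=1-\gamma+\gamma z(G)$, and Lemma 3.4 applies. In type 1, let $G$ be the incidence graph of a graph $\Gamma$ with at least one edge. The probability that the answer is all of $L$ is $\gamma$ times the partition function of $\Gamma$ with weights $(1-\tau,\tau)$ and the hard matrix $\left(\begin{smallmatrix}0&g(1)\\g(1)&g(2)\end{smallmatrix}\right)$. ∎

**Lemma 3.7.** In type 0, both $p^H$ and $C_q$ are #P-hard.

*Proof.* Adding a constant number of disjoint edges multiplies $z(G)$ by a known constant, so we may assume $z(G)\le1/2$. On $D_G$ there is one non-empty answer, with probability $\pi=\gamma(1-z(G))$. We have $\pi\ge1/2$ if $\gamma=1$, and $\pi\le1/2$ otherwise.

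The two oracles return $h(\pi)$ and $\pi^q+(1-\pi)^q$. Both functions are symmetric about $1/2$, with second derivative bounded away from zero. Their values at two points $\pi,\pi'$ on the same side of $1/2$ therefore differ by $\Omega((\pi-\pi')^2)$. Since $\pi$ is a multiple of $2^{-|D_G|}$, binary search recovers $\pi$, and hence $z(G)$. ∎

**Lemma 3.8.** In types 1 and 2, $C_q$ is #P-hard.

*Proof.* By Lemma 3.5 we may consider $C_q(Y(G))$, the probability that $q$ independent copies of $Y(G)$ agree. Label a vertex by the set $J\subseteq[q]$ of copies in which it is active, and weight each label by its probability.

In type 2 we label both sides. Given the labels, the copies agree on different edges independently, each with probability
$$M(J,J')=\theta^{|J\cap J'|}+\sigma^q\cdot\mathbf 1[J=J'=[q]].$$
The labels $\emptyset$ and $\{1\}$ give the submatrix $\left(\begin{smallmatrix}1&1\\1&\theta\end{smallmatrix}\right)$, so $M$ is hard.

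In type 1 we take the incidence graph of $\Gamma$ and label only the right side. The copies agree on a left vertex whose neighbors have labels $J,J'$ with probability
$$M(J,J')=\prod_{i=1}^q(1-g(k_i))+\prod_{i=1}^q g(k_i),\qquad k_i=\mathbf 1[i\in J]+\mathbf 1[i\in J'].$$
Put $a=1-g(1)\in(0,1)$. The rows $\emptyset,\{1\}$ and the columns $\emptyset,[q]\setminus\{1\}$ give the submatrix $\left(\begin{smallmatrix}1&a^{q-1}\\a&a^q+(1-a)^q\end{smallmatrix}\right)$, so $M$ is again hard. Theorem 2.2 completes both cases. ∎

## 4 The Hardness of Shannon Entropy

By Lemma 3.5, it remains to prove that $H(Y(G))$ is #P-hard in types 1 and 2. In this section, "the oracle" computes $H(Y(G))$ for any bipartite graph $G$.

### 4.1 One Free Variable

We first show that in type 1 the oracle can simulate small counting queries. Let $Z\in\{0,1\}^R$ have independent coordinates, each equal to 1 with probability $\tau$. Given sets $B_1,\dots,B_k\subseteq R$ of size at most 4, let $K_i=\sum_{b\in B_i}Z_b$ and $K=(K_1,\dots,K_k)$.

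**Lemma 4.1.** In type 1, $H(Z\mid K)$ is computable in polynomial time with the oracle.

*Proof.* For each $i$, create $m'$ left vertices with neighborhood $B_i$, and let $Z$ indicate the active right vertices. Given $K$, the left vertices belong to $Y=Y(G)$ independently, with probabilities $g(K_i)$. Hence $H(Y\mid K)=m'\sum_i\mathbb E\,h(g(K_i))$, which is computable because each $K_i$ is binomial.

The constants $g(0),\dots,g(4)$ are distinct. By Hoeffding's inequality, the observed frequencies determine $K$ with error probability $k2^{-\Omega(m')}$. By Fano's inequality, a polynomial $m'$ makes $H(K\mid Y)$ smaller than the required precision. We conclude from
$$H(Z\mid K)=|R|\,h(\tau)-H(K),\qquad H(K)=H(Y)-H(Y\mid K)+H(K\mid Y).\qquad ∎$$

**Lemma 4.2.** Computing $H(Z\mid K)$ is #P-hard. Hence $p^H$ is #P-hard in type 1.

*Proof.* Let $\Gamma$ be a 3-regular graph with $\ell$ edges and $\mu\le2^\ell$ perfect matchings. Introduce an unknown $w_0$, and unknowns $w_f,w'_f$ for each edge $f$, all ranging over $\{-1,0,1\}$. Consider the equations
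$$\sum_{f\ni v}w_f=w_0\quad(v\in V(\Gamma)),\qquad\qquad 2w_f=w_0+w'_f\quad(f\in E(\Gamma)).\tag{1}$$
If $w_0=0$, parity forces all unknowns to be zero. If $w_0=1$, then $w_f\in\{0,1\}$, $w'_f=2w_f-1$, and the $w_f$ describe a perfect matching. The case $w_0=-1$ is symmetric. Thus (1) has exactly $2\mu$ nonzero solutions, and each has $d=1+\ell+|V(\Gamma)|/2$ nonzero entries.

Put $N=\ell+3$. For each unknown, place in $R$ a *positive group* and a *negative group* of $N$ vertices each. We use two kinds of sets $B_i$:

- For each unknown, all pairs consisting of one vertex from each of its two groups.
- For each equation, one set of size 4. For a term with coefficient $c$, it takes $c$ vertices from the positive group of the unknown if the term is on the left side, and from the negative group if it is on the right.

For an assignment $w$, let $\Delta_w\in\{-1,0,1\}^R$ equal the value of each unknown on its positive group and the opposite value on its negative group. Two vectors $Z,Z'$ give the same $K$ if and only if $Z'-Z=\Delta_w$ for a solution $w$ of (1). Indeed, the pairs force the difference to have the form $\Delta_w$, and the other sets impose (1).

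The entries of $\Delta_w$ sum to zero, so vectors with the same $K$ are equally likely. Therefore
$$H(Z\mid K)=\mathbb E\log(1+J),$$
where $J$ counts the nonzero solutions $w$ for which the event $A_w=\{Z+\Delta_w\in\{0,1\}^R\}$ occurs.

For each nonzero entry of $w$, the event $A_w$ requires one specified group to be all zeros and the other all ones. So $\Pr[A_w]=\eta^d$, where $\eta=(\tau(1-\tau))^N\le4^{-N}$. Distinct solutions with the same support give disjoint events. Solutions with different supports together constrain at least $d+1$ unknowns. Hence
$$\mathbb EJ=2\mu\eta^d,\qquad \mathbb E[J(J-1)]\le4\mu^2\eta^{d+1}\le\eta^d/16 .$$
Every integer $J\ge0$ satisfies $J-J(J-1)\le\log(1+J)\le J$. It follows that $\eta^{-d}H(Z\mid K)$ is within $1/16$ of $2\mu$. As $\eta^d=2^{-O(\ell^2)}$, polynomially many bits determine $\mu$. ∎

### 4.2 Two Free Variables

In type 2 the answer displays every live edge, so it cannot hide a vector behind its sums. We reduce from $z(G)$ instead. Note that now $\rho\le1/2$.

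Fix $G=(L,R,F)$. A *hub* is a new right vertex joined to all of $L$. After adding hubs, let $Y'$ be the set of live edges that have an endpoint in $L$. Suppose a hidden switch either disabled all the hubs or left them alone. With many hubs, a non-empty $Y'$ would almost surely reveal the switch, and the remaining uncertainty would measure $z(G)$. Our task is to simulate such a switch.

Add $N$ hubs. For a distribution $\nu$ on sets of hubs, let $H_\nu$ be the entropy of $Y'$ when the set of active hubs is drawn from $\nu$ and everything else is as before. The usual distribution is $\pi_N(S)=\tau^{|S|}(1-\tau)^{N-|S|}$. Define
$$\nu_{N,N'}(S)\ \propto\ \pi_N(S)\,\big(1-\rho+\rho\theta^{|S|}\big)^{N'}.\tag{2}$$

**Lemma 4.3.** With the oracle, $H_{\nu_{N,N'}}$ can be computed to $m$ bits in time polynomial in $|G|,N,N'$ and $m$.

*Proof.* A *guard* is a new left vertex joined to all hubs and to nothing else. A *configuration* is a tuple $\kappa=(i,j,k,l)$ of non-negative integers with $i+k\le N$ and $j+l\le N'$. It describes the graph obtained from $G$ by adding $i$ *marked* hubs, $j$ marked guards, $k$ unmarked hubs and $l$ unmarked guards.

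Let $Y''$ be the set of live guard–hub edges, and let $Z$ be the set of active marked vertices. We define two quantities:

- $W(\kappa)=H(Y'\mid Y'',Z)$.
- $U(\kappa)$ is the entropy of $Y'$ conditioned on the event that all marked vertices are active and $Y''$ touches no unmarked vertex.

Given the set $S$ of active hubs, a guard has no live edge with probability $1-\rho+\rho\theta^{|S|}$. So the number we want is $U(0,0,N,N')$.

*Step 1: the oracle computes $W(\kappa)$.* Attach $m'$ new leaves to each marked vertex, and let $\Lambda$ be the set of live leaf edges. We have
$$H(Y'\mid Y'',\Lambda)=H(Y',Y'',\Lambda)-H(Y'',\Lambda).$$
The first term is the oracle's value on the whole graph. The second is its value after deleting $L\cup R$. Given $Z$, the variable $\Lambda$ is independent of $(Y',Y'')$. Therefore
$$0\le H(Y'\mid Y'',\Lambda)-W(\kappa)=I(Y';Z\mid Y'',\Lambda)\le H(Z\mid\Lambda).$$
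An active marked vertex has no live leaf edge with probability at most $(1-\varepsilon)^{m'}$. By Fano's inequality, a polynomial $m'$ gives any polynomial number of bits of $W(\kappa)$.

*Step 2: $W$ is an average of values of $U$.* Condition on values of $Z$ and $Y''$. Suppose that $Z$ contains $i'$ hubs and $j'$ guards, and that $Y''$ touches $a$ unmarked hubs and $b$ unmarked guards. The inactive marked vertices can be deleted, and the touched vertices are active.

Only the untouched unmarked hubs and guards remain uncertain. As a function of their states, the probability of the observed $Y''$ is proportional to $\theta^e$. Here $e$ counts the pairs of an active guard and an active hub in which at least one member is uncertain. The same likelihood defines $U(\kappa')$ for
$$\kappa'=(i'+a,\ j'+b,\ k-a,\ l-b).$$
Given the active hubs, $Y'$ is independent of $(Y'',Z)$. So its conditional entropy is $U(\kappa')$, and
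$$W(\kappa)=\sum_{\kappa'}c(\kappa,\kappa')\,U(\kappa'),\tag{3}$$
where $c(\kappa,\kappa')$ is the probability of arriving at $\kappa'$.

*Step 3: the coefficients are computable.* The numbers $i',j'$ are binomial. Fix them, and prescribe $a$ unmarked hubs and $b$ unmarked guards. Let $a_1$ and $a_2$ count the active unmarked hubs inside and outside the prescribed set, and define $b_1,b_2$ likewise for guards. These are four independent binomial variables. The probability that no unmarked vertex outside the prescribed sets is touched equals
$$\varphi(a,b)=\mathbb E\,\theta^{(i'+a_1+a_2)(j'+b_1+b_2)-(i'+a_1)(j'+b_1)},$$
a sum of polynomially many terms. By inclusion–exclusion, the touched unmarked vertices are exactly the prescribed ones with probability
$$\sum_{a'\le a,\ b'\le b}(-1)^{a-a'+b-b'}\binom a{a'}\binom b{b'}\varphi(a',b').$$
There are $\binom ka\binom lb$ choices of the prescribed sets, so we obtain every $c(\kappa,\kappa')$ exactly.

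*Step 4: solving (3).* Give $\kappa$ the rank $i+j+2k+2l\le2(N+N')$. Every $\kappa'\ne\kappa$ that occurs in (3) has smaller rank, so the system is triangular. Its diagonal satisfies $c(\kappa,\kappa)\ge2^{-O(N+N')}$, because $\kappa'=\kappa$ whenever all marked vertices are active and all unmarked hubs and guards are inactive. Each row sums to one. Solving in order of rank therefore magnifies the errors in $W$ by at most $2^{O((N+N')^2)}$, and polynomial precision in Step 1 suffices. ∎

For a suitable number of guards, the distribution (2) is the switch we wanted.

**Lemma 4.4.** Let $N'$ be the least integer with $(1-\rho)^{N'}\le(1-\tau)^N$. Then $\nu_{N,N'}$ is within total variation distance $2^{-\Omega(N)}$ of
$$\nu^*=w\,\delta_\emptyset+(1-w)\,\pi_N .$$
Here $\delta_\emptyset$ is the point mass at $\emptyset$, and $w$ is a rational number that is computable in time polynomial in $N$ and bounded away from 0 and 1.

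*Proof.* We have $N'=\Theta(N)$. Put $\alpha=(1-\rho)^{N'}$ and $\alpha_0=(1-\alpha)(1-\tau)^N$. Both are $\Theta((1-\tau)^N)$. The right side of (2) equals
$$\alpha\,\pi_N(S)+\alpha_0\,\delta_\emptyset(S)+e(S),$$
where $e(\emptyset)=0$ and $e(S)=\pi_N(S)\big((1-\rho+\rho\theta^{|S|})^{N'}-\alpha\big)\ge0$ for $S\ne\emptyset$. With $w=\alpha_0/(\alpha+\alpha_0)$, it suffices to show that $\sum_Se(S)\le\alpha2^{-\Omega(N)}$.

Since $\tau\le1/2$, we have $\pi_N(S)\le(1-\tau)^N$. For a constant $\delta<1/2$, the sets with $1\le|S|\le\delta N$ thus contribute at most
$$2^{h(\delta)N}(1-\tau)^N(1-\rho\sigma)^{N'}.$$
This is $\alpha2^{-\Omega(N)}$ if $\delta>0$ is small enough. Since $\rho\le1-\rho$, the larger sets contribute at most $\alpha\big((1+\theta^{\delta N})^{N'}-1\big)=\alpha2^{-\Omega(N)}$. ∎

**Lemma 4.5.** In type 2, $p^H$ is #P-hard.

*Proof.* Call an error *negligible* if it is at most $\mathrm{poly}(|G|,N)\,2^{-\Omega(N)}$. The variable $Y'$ is a subset of $|F|+N|L|$ edges. By Lemmas 4.3 and 4.4 and continuity, we can compute $H_{\nu^*}$ with negligible error.

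Generate $\nu^*$ with a bit $\xi$. With probability $w$ we set $\xi=0$ and activate no hub. Otherwise we set $\xi=1$ and use $\pi_N$. If $G^+$ denotes $G$ with $N$ hubs, then
$$H_{\nu^*}=w\,H(Y(G))+(1-w)\,H(Y(G^+))+h(w)-H(\xi\mid Y').$$
Two more oracle calls thus give $H(\xi\mid Y')$ with negligible error.

Consider the event that $\xi=1$, some vertex of $L$ is active, and no hub edge is live. Its probability is at most $(1-\sigma\tau)^N$. Let $\tilde Y$ be a new symbol $\bot$ on this event, and let $\tilde Y=Y'$ otherwise. By continuity, applied to $Y'$ and to $(\xi,Y')$, the difference between $H(\xi\mid Y')$ and $H(\xi\mid\tilde Y)$ is negligible.

Every value of $\tilde Y$ other than $\emptyset$ determines $\xi$. The symbol $\bot$, or a set containing a hub edge, implies $\xi=1$. A non-empty set with no hub edge shows that a vertex of $L$ is active, and so implies $\xi=0$. For the remaining value,
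$$\Pr[\xi=0,\tilde Y=\emptyset]=w\,z(G),\qquad \Pr[\xi=1,\tilde Y=\emptyset]=b:=(1-w)(1-\rho)^{|L|}.$$
Hence $H(\xi\mid\tilde Y)=\Phi(w\,z(G))$, where
$$\Phi(a)=(a+b)\log(a+b)-a\log a-b\log b .$$
For $0<a\le1$ we have $\Phi'(a)=\log(1+b/a)\ge b$. Since $z(G)$ is a multiple of $2^{-|D_G|}$, distinct candidates for it give values of $\Phi$ at least $wb2^{-|D_G|}=2^{-O(|G|)}$ apart. Taking $N$ to be a large constant multiple of $|G|$, we recover $z(G)$ by binary search, and Lemma 3.4 applies. ∎

Lemmas 3.2, 3.6–3.8, 4.2 and 4.5 together prove Theorem 3.1.

## 5 The Min-Entropy Price

The min-entropy price depends only on which answers are possible. To describe its boundary, we group the atoms into *components*, the classes of the equivalence relation generated by sharing a bound variable. For a set $W$ of free variables, intersect the variable set of each atom with $W$, and let $\mathcal M_W$ be the family of inclusion-maximal sets so obtained. We write $\mathcal M$ when $W$ consists of all free variables.

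**Definition 5.1.** A query has *head domination* [15] if, for every component, some atom of the query contains all free variables of that component. The *skeleton* of a query has one atom for each set in $\mathcal M$, with distinct relation symbols and no bound variables.

**Theorem 5.2.** Let $Q$ be a self-join-free conjunctive query. In the model of Section 2.2, $p^M$ is computable in polynomial time if $Q$ has head domination and a hierarchical skeleton. Otherwise $p^M$ is #P-hard.

### 5.1 Answers as Closed Relations

A relation over $W$ is *$\mathcal M_W$-closed* if it equals the join of its projections on the sets in $\mathcal M_W$. A join of relations is closed whenever the attributes of each of them lie within a member of $\mathcal M_W$. Let $\#\mathrm{Closed}(\mathcal M_W)$ be the problem of counting the closed subsets of a given closed relation.

**Lemma 5.3.**

1. If $Q$ has head domination, its possible answers are exactly the $\mathcal M$-closed subsets of $Q(D_0)$.
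2. For every $Q$ and $W$, the problem $\#\mathrm{Closed}(\mathcal M_W)$ reduces to computing $|\mathcal P_Q|$.

*Proof.* (1) Each $Q(D)$ is a subset of $Q(D_0)$, and it is the join of the answers of the components. By head domination it is closed. Conversely, let $E\subseteq Q(D_0)$ be closed. For each $S\in\mathcal M$, choose an atom whose set of free variables is $S$. Delete its tuples whose values on $S$ are not in the projection of $E$. The surviving output tuples are those of $Q(D_0)$ that lie in the join of the projections of $E$, so the answer is $E$.

(2) Given a closed relation $V$, extend its tuples by a fixed constant on all variables outside $W$. Let $D_0$ consist of the images of the atoms under these assignments. Ignoring constant columns, $Q(D_0)=V$. Every $Q(D)$ is a join of relations over subsets of members of $\mathcal M_W$, so it is closed. The deletion argument of (1) attains every closed subset of $V$. ∎

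This gives the algorithm in Theorem 5.2. Let $V=Q(D_0)$, and evaluate the skeleton over the projections of $V$. The skeleton has head domination, so by (1) both queries have the same possible answers. A hierarchical skeleton is q-hierarchical, and Lemma 3.2 counts its answers.

### 5.2 Three Hard Patterns

In the next two lemmas we count the edge covers of a bipartite graph $G=(L,R,F)$ with no isolated vertices. For $F'\subseteq F$, let $v(F')$ be the set of vertices that $F'$ touches.

**Lemma 5.4.** $\#\mathrm{Closed}$ is #P-hard for the path $\{x_1,x_2\},\{x_2,x_3\},\{x_3,x_4\}$.

*Proof.* Let $V=\{(i,a,b,j)\mid ab\in F,\ i,j\in[N]\}$, which is closed. A closed subset is specified by a set $F'\subseteq F$ and a non-empty subset of $[N]$ for each vertex in $v(F')$. Their number is $\sum_{F'}(2^N-1)^{|v(F')|}$. We interpolate this polynomial in $2^N-1$. Its coefficient of degree $|L|+|R|$ is the number of edge covers. ∎

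**Lemma 5.5.** For each $k\ge3$, $\#\mathrm{Closed}$ is #P-hard for the family of all $(k-1)$-subsets of $k$ variables. It is also #P-hard for the edges of a cycle of length 4.

*Proof.* For every edge $ab$, take the *base tuple* $(a,b,0,\dots,0)$. A *line in direction $i$* is the projection of a base tuple that omits coordinate $i$. Directions 1 and 2 give one line per vertex, and the other directions give $k-2$ lines per edge. A *helper* of a line fills its missing coordinate with a fresh value, used nowhere else. Let $V$ consist of the base tuples, $N$ helpers for each vertex line, and $N'$ helpers for each edge line. For $E\subseteq V$, call a line *lit* if it is a projection of a tuple in $E$.

We claim that $E$ is closed if and only if it contains every base tuple whose $k$ lines are all lit. Let $t$ belong to the join of the projections of $E$. If $t$ contains a fresh value, then $k-1\ge2$ of its projections contain that value. They are all projections of the same helper in $E$, so $t$ is that helper. If $t$ contains no fresh value, all its projections are lit lines. Direction 3 shows that $t_1t_2$ is an edge, and direction 1 shows that the other coordinates are zero. So $t$ is a base tuple. This proves the claim, which also shows that $V$ is closed.

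We count the closed sets according to their set $F'$ of base tuples and the set $\Lambda\supseteq v(F')$ of vertices with lit lines. Put
$$\lambda=2^N-1,\qquad c=2^{N'(k-2)},\qquad \omega=1-(1-2^{-N'})^{k-2}.$$
The helpers of a vertex can be chosen in $\lambda+1$ ways if it is in $v(F')$, in $\lambda$ ways if it is in $\Lambda\setminus v(F')$, and in one way otherwise. An edge outside $F'$ with both endpoints in $\Lambda$ must leave one of its own lines unlit, which allows $c\omega$ choices of helpers. Every other edge allows $c$ choices. With $e(\Lambda)$ the number of edges inside $\Lambda$, the count is
$$c^{|F|}\sum_{F'\subseteq F}\ \sum_{\Lambda\supseteq v(F')}(\lambda+1)^{|v(F')|}\,\lambda^{|\Lambda|-|v(F')|}\,\omega^{e(\Lambda)-|F'|}.$$
Varying $N$ and $N'$ lets us interpolate the double sum as a polynomial in $\lambda$ and $\omega$. At $\lambda=-1$ and $\omega=2$ it equals $\sum_\Lambda(-1)^{|\Lambda|}2^{e(\Lambda)}$. By inclusion–exclusion, this is the number of edge covers, up to sign.

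For the cycle, start from a relation for $k=3$ and append a copy of the first column. A subset is closed for the cycle $x_1x_2x_3x_4$ exactly when the original subset is closed for the triangle. ∎

**Lemma 5.6.** If a component of $Q$ contains free variables $x,y$ that share no atom of $Q$, then computing $|\mathcal P_Q|$ is #P-hard.

*Proof.* The component has at least two atoms, so each of its atoms contains a bound variable. Take any list of *boxes* $A_j\times B_j$. For each $j$ and each $(a,b)\in A_j\times B_j$, map $x$ to $a$, $y$ to $b$, the bound variables of the component to $j$, and all other variables to a fixed constant. Let $D_0$ consist of the images of the atoms.

In any match, the bound variables of the component take the same value, by connectivity. No atom contains both $x$ and $y$. Hence every answer is a union $\bigcup_jA'_j\times B'_j$ with $A'_j\subseteq A_j$ and $B'_j\subseteq B_j$. Every such union is attained, by deleting tuples from one atom of the component that contains $x$ and from one that contains $y$.

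Given a graph $\Gamma$, use the box $\{0\}\times\{v\}$ for each vertex $v$, and the box $\{0,f\}\times\{u,v,f\}$ for each edge $f=uv$. An answer is determined by the set $S$ of vertices $v$ for which it contains $(0,v)$, together with its pattern on the cells $(0,f),(f,u),(f,v),(f,f)$ for each edge $f$. The vertex boxes can supply any missing cell $(0,v)$. So, given $S$, the patterns of different edges can be chosen independently. For one edge there are three cases:

- The cell $(0,f)$ is absent. Row $f$ is arbitrary, giving 8 patterns.
- The cell $(0,f)$ is present and row $f$ is empty. This gives 1 pattern.
- The cell $(0,f)$ is present and row $f$ is non-empty. Then row $f$ consists of $f$ and any subset of $S\cap\{u,v\}$.

Therefore
$$|\mathcal P_Q|=\sum_{S\subseteq V(\Gamma)}\ \prod_{uv\in E(\Gamma)}\big(9+2^{|S\cap\{u,v\}|}\big).$$
This is the partition function of the hard matrix $\left(\begin{smallmatrix}10&11\\11&13\end{smallmatrix}\right)$. ∎

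*Proof of Theorem 5.2.* It remains to show hardness. Call two free variables *adjacent* if they share an atom. Suppose some clique of this graph lies in no atom, and let $W$ be a minimal one. Then $|W|\ge3$ and $\mathcal M_W$ consists of all subsets of size $|W|-1$, so Lemmas 5.3 and 5.5 apply.

Now suppose every clique lies in an atom, so that $\mathcal M$ is the family of maximal cliques. If head domination fails, some component contains two non-adjacent free variables, and Lemma 5.6 applies.

If the skeleton is not hierarchical, there are adjacent variables $x,y$, a maximal clique containing $x$ but not $y$, and a maximal clique containing $y$ but not $x$. By maximality, the first contains a variable $x'$ not adjacent to $y$, and the second contains a variable $y'$ not adjacent to $x$. The four variables in $W=\{x',x,y,y'\}$ are distinct and induce a path or a cycle, whose edges form $\mathcal M_W$. Lemmas 5.3–5.5 complete the proof. ∎

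## 6 Related Work

Koutris et al. [16] introduced query-based pricing and studied the complexity of prices derived from priced views. Lin and Kifer [17] proposed the Shannon price. Deep and Koutris [9] supplied the other functions studied here, the subset model, and its connection to probabilistic databases. The QIRANA system [10] evaluates such prices on an explicitly listed set of databases. Later work studies revenue [5, 18]. We know of no earlier classification of queries by the complexity of their entropy-based prices.

The closest results are the dichotomy of Dalvi and Suciu [8] and its strengthening by Amarilli and Kimelfeld [1] to the case where all probabilities are $1/2$. For Boolean queries, Theorem 3.1 amounts to the result of [1], from which we also take the embedding of graphs into databases. Kenig and Suciu [13] treat unions of conjunctive queries with probabilities $1/2$ and $1$. Khanna, Roy and Tannen [14] show that a difference of safe queries can be hard, a phenomenon related to Lemma 3.6. Our lower bounds for coverage and collisions are short applications of [4, 12], and polynomial interpolation is a standard tool of counting complexity.

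Both of our structural conditions use notions from other problems. Berkholz, Keppeler and Schweikardt [3] introduced q-hierarchical queries for evaluation under updates, and Lemma 3.2 follows the same decomposition of a query. Kimelfeld, Vondrák and Williams [15] introduced head domination for deletion propagation.

Hardness results for the entropy of a program's output are known in quantitative information flow [19] and for polynomial mappings [11]. There the program or mapping is part of the input. Here a reduction has only one fixed monotone query, and it cannot hide any part of that query's output.

## 7 Conclusion

For single self-join-free conjunctive queries over uniformly random subsets of a database, we classified the data complexity of five arbitrage-free prices. Four share the q-hierarchical boundary, and min-entropy is tractable for more queries.

Our results leave open queries with self-joins, bundles whose queries share relations, Tsallis entropy of non-integer order, and the $\beta$-success rate of [9] for $\beta\ge2$. It would also be useful to know which of the hard queries admit an efficient approximation of the Shannon price within an inverse polynomial error.
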